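# Spline confidence bands for functional derivatives: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** B-spline; Confidence band; Functional data; Karhunen–Loève representation; Oracle efficiency

**Abstract.** We give a short, self-contained proof of the main result of Cao, Wang, Wang and Todem (2012). For $n$ smooth random curves observed with noise at $N$ equally spaced points, the spline estimator of the $\nu$-th derivative of the mean is uniformly within $o_P(n^{-1/2})$ of the average of the true derivatives. When these have positive variance, the simultaneous band based on their true covariance has asymptotically exact coverage. The proof uses a geometric series, Taylor's formula, Markov's inequality and the finite-dimensional central limit theorem. It needs a Karhunen–Loève expansion summable in $C^\nu$, two moments of the scores, and uniformly bounded fourth moments of the errors. For splines of order $p$ on $K$ subintervals and $1\le\nu\le p-2$, we assume $n^{1/(2(p-\nu))}\ll K$ and $K^{1+2\nu}\log K\ll N$. The original upper bound has $\log n$ in place of $\log K$. The two conditions agree when $K$ grows at most polynomially in $n$, and we show that the original statement is false whenever they disagree.

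## 1. Introduction

In functional data analysis, questions about velocity or acceleration are questions about derivatives of a mean curve. Pointwise results, such as those of Liu and Müller (2009), do not support statements about the shape of a whole derivative. Those call for a simultaneous confidence band. Degras (2011) and Cao et al. (2012b) obtained bands for the mean itself, and Cao et al. (2012a) obtained them for its derivatives. The main result of the last paper, its Theorems 1 and 2 with Corollary 1, says that a least squares spline estimator and its band behave asymptotically as though the curves had been observed completely and without noise.

The original proof rests on several substantial results:

- a bound on the inverse spline Gram matrix from Cao et al. (2012b);
- the sup-norm stability theorem of Huang (2003);
- quasi-interpolation estimates from DeVore and Lorentz (1993);
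- a strong approximation theorem from Csörgő and Révész (1981).

It treats finitely and infinitely many principal components separately. It controls the noise by a three-part truncation, Bernstein's inequality and the Borel–Cantelli lemma.

Later work has widened the setting. Cao (2014) considers repeatedly recorded curves. Cai and Hu (2024) prove oracle efficiency for the spline estimator of the mean itself under a random design, without independence of the scores. Closest to our approach are Berger et al. (2023) and, for derivatives, Berger and Holzmann (2025). They study linear estimators through their weights, using Dudley's entropy bound and Pollard's functional central limit theorem. The derivative results assume sub-Gaussian errors and weights that vanish outside a short window, so they do not cover the present theorem.

Our proof uses none of the results just listed. One geometric series shows that the spline weights decay exponentially. Taylor's formula then gives a single inequality that handles both the mean and the random curves. The noise is bounded by Markov's inequality, with no splitting or recentring of the errors. The Gaussian limit follows by cutting the Karhunen–Loève series after finitely many terms. From spline theory we use only the basic properties of the B-spline basis recalled in Section 2.2.

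The individual devices are classical, and our contribution is to show that together they suffice. Decay of inverses of band matrices and its use for spline projections go back at least to Demko (1977); see Zhou et al. (1998) for spline regression. Deriving the decay from polynomial approximation of the inverse is the method of Demko et al. (1984). Combining polynomial reproduction with Taylor's formula is standard for local polynomials (Tsybakov, 2009; Berger and Holzmann, 2025). Bounding an exponential moment on the event that no summand is large follows Fuk and Nagaev (1971). The truncation argument for weak convergence is that of Billingsley (1999, Theorem 3.2). Continuity of the law of a Gaussian supremum, which we verify directly, is known in much greater generality (Tsirel'son, 1975; see Davydov et al., 1998, for convex functionals).

One hypothesis of the original statement needs a correction. Its upper bound on the number of knots contains $\log n$, where the logarithm of the number of knots is required. This matters only if the number of knots is not polynomially bounded in $n$. Among the grid sizes and knot numbers that the original allows, we prove the result for all those that satisfy the corrected bound and disprove it for all others. The separate problem of estimating the covariance, treated in Theorems 3 and 4 of Cao et al. (2012a), is not considered here.

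Section 2 describes the model and the estimator and states the efficiency theorem. Section 3 gives the confidence band and shows that the corrected bound is necessary. The assumptions and the technical proofs are in the Appendix.

## 2. Models and spline estimators

### 2.1. Models

Let $X_1,\dots,X_n$ be i.i.d. square integrable random curves on $[0,1]$ with mean $\mu$ and Karhunen–Loève representation
$$X_i(t)=\mu(t)+\sum_{k\ge1}\xi_{ik}\phi_k(t).$$
For each $i$ the scores $\xi_{ik}$ are uncorrelated, with mean $0$ and variances $\lambda_k$. If only finitely many $\lambda_k$ are positive, the remaining terms are read as zero. With $t_j=j/N$, the data are
$$Y_{ij}=X_i(t_j)+\sigma(t_j)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N,\tag{1}$$
where the $\varepsilon_{ij}$ are independent with mean $0$ and variance $1$. Averages over $i$ are written $\bar Y_{\cdot j}$, $\bar\varepsilon_{\cdot j}$ and $\bar\xi_{\cdot k}$.

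### 2.2. Spline estimators

Fix integers $p$ and $\nu$ with $1\le\nu\le p-2$. Partition $[0,1]$ into $K$ intervals of length $1/K$, called cells. In the notation of Cao et al. (2012a), $K=N_\mu+1$. A spline of order $p$ is a $C^{p-2}$ function that is a polynomial of degree less than $p$ on each cell.

Let $\mathbf B_p(t)$ be the row vector of the usual B-splines $B_{J,p}(t)$, with the end knots repeated $p$ times. We use the following facts (de Boor, 2001, Chapter IX):

- The B-splines form a basis of the splines of order $p$.
- Each is supported on the interval spanned by its $p+1$ consecutive knots, and exactly $p$ of them are not identically zero on any given cell.
- Each is determined by its knots, in a way that commutes with translation and dilation.

Let $\mathbf B$ be the matrix with rows $\mathbf B_p(t_1),\dots,\mathbf B_p(t_N)$. The estimator $\hat\mu$ is the spline $g$ that minimizes $\sum_{i,j}\{Y_{ij}-g(t_j)\}^2$. Its $\nu$-th derivative is
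$$\hat\mu^{(\nu)}(t)=\sum_{j=1}^N w_j(t)\bar Y_{\cdot j},\qquad w_j(t)=\mathbf B_p^{(\nu)}(t)(\mathbf B^{\mathrm T}\mathbf B)^{-1}\mathbf B_p(t_j)^{\mathrm T}.\tag{2}$$
For a function $f$ put $Tf(t)=\sum_j w_j(t)f(t_j)$. Least squares fits a spline exactly, so
$$TQ=Q^{(\nu)}\quad\text{for every polynomial $Q$ of degree less than $p$.}\tag{3}$$

### 2.3. Asymptotic convergence rate

The benchmark is the infeasible estimator $\bar\mu^{(\nu)}$, where $\bar\mu=n^{-1}\sum_iX_i$. As in Cao et al. (2012a), we use (1) and (2) to write
$$\hat\mu^{(\nu)}=T\mu+T(\bar\mu-\mu)+\tilde e^{(\nu)},\qquad \tilde e^{(\nu)}(t)=\sum_{j=1}^N w_j(t)\sigma(t_j)\bar\varepsilon_{\cdot j}.\tag{4}$$
Below, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.

**Proposition 1.** *Under Assumptions (A1)–(A3), (A5) and (A6) in the Appendix,*
$$\|T\mu-\mu^{(\nu)}\|_\infty=o(n^{-1/2}),\tag{5}$$
$$\|T(\bar\mu-\mu)-(\bar\mu-\mu)^{(\nu)}\|_\infty=o_P(n^{-1/2}),\tag{6}$$
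$$\|\tilde e^{(\nu)}\|_\infty=o_P(n^{-1/2}).\tag{7}$$

The proof is in Appendix A.1. Inserting the three bounds into (4) gives the efficiency theorem.

**Theorem 1.** *Under Assumptions (A1)–(A3), (A5) and (A6),*
$$\sup_{t\in[0,1]}\big|\hat\mu^{(\nu)}(t)-\bar\mu^{(\nu)}(t)\big|=o_P(n^{-1/2}).$$

## 3. Confidence bands

### 3.1. Asymptotic confidence bands

Put $\Sigma(t,s)=\sum_k\lambda_k\phi_k^{(\nu)}(t)\phi_k^{(\nu)}(s)$. Let $\zeta$ be a continuous centred Gaussian process with covariance $\Sigma(t,s)\{\Sigma(t,t)\Sigma(s,s)\}^{-1/2}$. For $\alpha\in(0,1)$ choose $q_{1-\alpha}$ with $P(\|\zeta\|_\infty\le q_{1-\alpha})=1-\alpha$. The proof of the next theorem, in Appendix A.2, also shows that $\zeta$ and $q_{1-\alpha}$ exist.

**Theorem 2.** *Under Assumptions (A4) and (A5), the variable $\|\zeta\|_\infty$ has a continuous distribution function, and*
$$\sup_{t\in[0,1]}n^{1/2}\big|\bar\mu^{(\nu)}(t)-\mu^{(\nu)}(t)\big|\,\Sigma(t,t)^{-1/2}\ \xrightarrow{d}\ \|\zeta\|_\infty.$$
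*In particular, the probability that the left side is at most $q_{1-\alpha}$ tends to $1-\alpha$.*

By Theorem 1 and (A4), replacing $\bar\mu^{(\nu)}$ with $\hat\mu^{(\nu)}$ changes this supremum by $o_P(1)$. Slutsky's lemma now gives the band.

**Corollary 1.** *Under Assumptions (A1)–(A6), for every $\alpha\in(0,1)$,*
$$P\Big\{\mu^{(\nu)}(t)\in\hat\mu^{(\nu)}(t)\pm n^{-1/2}q_{1-\alpha}\Sigma(t,t)^{1/2}\ \text{ for all }t\in[0,1]\Big\}\to1-\alpha.$$

### 3.2. The number of knots

Assumption (A3) requires $K^{1+2\nu}\log K\ll N$, whereas Cao et al. (2012a) require $K^{1+2\nu}\log n\ll N$. Both are accompanied by $K\gg n^{1/(2(p-\nu))}$. They are therefore equivalent when $K$ is bounded by a power of $n$, and in particular when $N$ is. The next result, which is not used in the proofs above, settles the remaining cases.

**Proposition 2.** *Assume (A1), (A4) and (A5). Let the errors be standard normal and let $\sigma\equiv\sigma_0>0$. Suppose that $n^{1/(2(p-\nu))}\ll K\ll N$, but that $N^{-1}K^{1+2\nu}\log K$ does not tend to zero. Then the conclusion of Theorem 1 fails. For each $\alpha$, so does that of Corollary 1 once $\sigma_0$ is large enough.*

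The proof is in Appendix A.3.

**Remark 1.** The choice $N=2^n$, $K=\lfloor(N/n)^{1/(1+2\nu)}\rfloor$ satisfies the original conditions and falls under Proposition 2. In the original proof, Lemma A3 bounds one spline coordinate at a time and is then applied to the maximum over all coordinates. That step costs a factor $(\log K)^{1/2}$, rather than $(\log n)^{1/2}$.

## Appendix A

Limits are taken as $n\to\infty$, with $N$ and $K$ depending on $n$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The letter $C$ denotes constants that do not depend on $n$, $N$, $K$ or $t$. The modulus of continuity of $g$ is $\omega(g,h)=\sup_{|s-t|\le h}|g(s)-g(t)|$. Our assumptions are the following.

- **(A1)** $\mu\in C^{p-1}[0,1]$ and $\mu^{(p-1)}$ is Lipschitz.
- **(A2)** $\sigma$ is bounded.
- **(A3)** $n^{1/(2(p-\nu))}\ll K$ and $K^{1+2\nu}\log K\ll N$.
- **(A4)** $\inf_t\Sigma(t,t)>0$.
- **(A5)** $\phi_k\in C^\nu[0,1]$ for all $k$, and $\sum_k\sqrt{\lambda_k}\,\|\phi_k^{(\iota)}\|_\infty<\infty$ for $0\le\iota\le\nu$.
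- **(A6)** $E\varepsilon_{ij}^4\le C$ for all $i,j$.

The numbering matches that of Cao et al. (2012a). Assumptions (A1) and (A4) are theirs, and (A3) was discussed in Section 3.2. Assumptions (A2) and (A5) drop their Hölder conditions. Their (A6) asks for error moments of an order above four, which we read, as their proof of Lemma A3 does, as bounded uniformly in $i,j$. This implies our (A6). Their higher-moment and independence conditions on the scores are not needed.

Since $E|\xi_{ik}|\le\sqrt{\lambda_k}$, Assumption (A5) makes the series for $X_i$ converge absolutely in $C^\nu[0,1]$ almost surely. Hence
$$U_n:=n^{1/2}(\bar\mu-\mu)^{(\nu)}=\sum_k n^{1/2}\bar\xi_{\cdot k}\,\phi_k^{(\nu)},\qquad E|n^{1/2}\bar\xi_{\cdot k}|\le\sqrt{\lambda_k}.\tag{A.1}$$

Apart from (3), the following lemma is all we need to know about the weights.

**Lemma A1.** *If $N/K$ exceeds a constant depending only on $p$, then $\mathbf B^{\mathrm T}\mathbf B$ is invertible and, for all $t\in[0,1]$,*
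$$\max_j|w_j(t)|\le\frac{CK^{1+\nu}}N,\qquad \sum_{j=1}^N|w_j(t)|\,(1+K|t_j-t|)^p\le CK^\nu,$$
*where $C$ depends only on $p$.*

**Proof.** Every polynomial of degree less than $p$ is a spline, so the $p$ B-splines that are nonzero on a cell form a basis of these polynomials there. Rescale the cell to $[0,1]$. The knots of these B-splines become integers in $[-p,p]$, so only finitely many bases arise, whatever the cell and whatever $K$. In Euclidean norm, therefore, $|\mathbf B_p(t)|\le C$ and $|\mathbf B_p^{(\nu)}(t)|\le CK^\nu$.

Let $\mathbf A=(K/N)\mathbf B^{\mathrm T}\mathbf B$. The design points of one cell contribute a $p\times p$ block to $\mathbf A$. This block is a Riemann sum, with step $K/N$, for the $L^2[0,1]$ Gram matrix of one of those finitely many bases. For large $N/K$ its eigenvalues thus lie between two positive constants. Each index $J$ occurs in at least one block and at most $p$ blocks. Summing the quadratic forms shows that the eigenvalues of $\mathbf A$ lie in an interval $[a,b]$, where $0<a<b$ depend only on $p$.

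The matrix $\mathbf M=\mathbf I-\mathbf A/b$ has spectral norm at most $\rho=1-a/b<1$, so
$$w_j(t)=\frac K{bN}\sum_{m\ge0}\mathbf B_p^{(\nu)}(t)\,\mathbf M^m\,\mathbf B_p(t_j)^{\mathrm T}.$$
The $m$-th term of the sum is at most $CK^\nu\rho^m$ in absolute value. Moreover, $\mathbf M_{JJ'}=0$ unless the supports of $B_{J,p}$ and $B_{J',p}$ meet. So the $m$-th term vanishes unless a chain of $m+1$ supports joins $t$ to $t_j$, which forces $K|t_j-t|\le p(m+1)$. Summing over the remaining $m$ gives
$$|w_j(t)|\le CK^{1+\nu}N^{-1}\rho^{K|t_j-t|/p}.$$
The first bound follows. For each integer $l\ge0$, at most $4N/K$ indices $j$ satisfy $l\le K|t_j-t|<l+1$. Since $\sum_l(l+2)^p\rho^{l/p}<\infty$, the second bound follows too. □

### A.1. Proof of Proposition 1

**Lemma A2.** *Let $N/K$ be as in Lemma A1. If $\nu\le r\le p-1$ and $f\in C^r[0,1]$, then, with $C$ depending only on $p$,*
$$\|Tf-f^{(\nu)}\|_\infty\le CK^{\nu-r}\,\omega(f^{(r)},1/K).$$

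**Proof.** Fix $t$ and let $Q$ be the Taylor polynomial of $f$ at $t$ of degree $r$. By (3), $TQ(t)=f^{(\nu)}(t)$, so
$$Tf(t)-f^{(\nu)}(t)=\sum_jw_j(t)\{f(t_j)-Q(t_j)\}.$$
Taylor's formula and the inequality $\omega(g,h)\le(1+Kh)\,\omega(g,1/K)$ give
$$|f(t_j)-Q(t_j)|\le|t_j-t|^r\,\omega(f^{(r)},|t_j-t|)\le K^{-r}(1+K|t_j-t|)^p\,\omega(f^{(r)},1/K).$$
Now apply Lemma A1. □

**Proof of Proposition 1.** By (A3), $K\to\infty$ and $N/K\to\infty$, so both lemmas apply for large $n$.

*Proof of (5).* Lemma A2 with $f=\mu$ and $r=p-1$ gives the bound $CK^{\nu-p}=o(n^{-1/2})$.

*Proof of (6).* Apply Lemma A2 with $f=n^{1/2}(\bar\mu-\mu)$ and $r=\nu$. By (A.1),
$$E\|Tf-f^{(\nu)}\|_\infty\le C\,E\,\omega(U_n,1/K)\le C\sum_k\sqrt{\lambda_k}\,\omega(\phi_k^{(\nu)},1/K).$$
Each term of the sum tends to zero and is at most $2\sqrt{\lambda_k}\|\phi_k^{(\nu)}\|_\infty$. The sum tends to zero by (A5) and dominated convergence, and Markov's inequality gives (6).

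*Proof of (7).* Fix $t$ and write
$$S(t)=n^{1/2}\tilde e^{(\nu)}(t)=\sum_{i,j}a_j\varepsilon_{ij},\qquad a_j=n^{-1/2}\sigma(t_j)w_j(t).$$
All estimates below are uniform in $t$. By Lemma A1, (A2) and (A3),
$$\sum_{i,j}a_j^2\le C\max_j|w_j(t)|\sum_j|w_j(t)|\le\frac{CK^{1+2\nu}}N=o\Big(\frac1{\log K}\Big).$$
Let $\Omega_n$ be the event that $\max_{i,j}|\varepsilon_{ij}|\le n^{1/2}N^{1/4}$. By (A6) and Markov's inequality, $P(\Omega_n^c)\le CnN/(n^2N)\to0$. Since $\nu\ge1$ and $N\ge K^{1+2\nu}$ for large $n$, on $\Omega_n$ we have
$$|a_j\varepsilon_{ij}|\le CK^{1+\nu}N^{-3/4}\le CK^{(1-2\nu)/4}\le CK^{-1/4}.$$

Fix $\eta>0$ and let $s=\pm2\eta^{-1}\log K$. For large $n$, every $|sa_j\varepsilon_{ij}|$ is at most $1$ on $\Omega_n$. The polynomial $1+x+x^2$ is at least $e^x$ for $|x|\le1$ and is positive for all $x$. By independence of the errors,
$$E\big[1_{\Omega_n}e^{sS(t)}\big]\le E\prod_{i,j}\big(1+sa_j\varepsilon_{ij}+s^2a_j^2\varepsilon_{ij}^2\big)=\prod_{i,j}(1+s^2a_j^2)\le\exp\Big(s^2\sum_{i,j}a_j^2\Big)=K^{o(1)}.$$
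Markov's inequality, used with both signs of $s$, gives
$$P\big(\Omega_n\cap\{|S(t)|>\eta\}\big)\le2K^{-2+o(1)}.$$

On each cell, $S$ is a polynomial of degree less than $p$. Lagrange interpolation at $p$ equally spaced points per cell gives $\|S\|_\infty\le C_p\max_{0\le l<pK}|S(l/(pK))|$, with $C_p$ depending only on $p$. Therefore
$$P(\|S\|_\infty>C_p\eta)\le P(\Omega_n^c)+2pK^{-1+o(1)}\to0.\qquad\square$$

### A.2. Proof of Theorem 2

By (A4) and (A5), the functions $g_k(t)=\phi_k^{(\nu)}(t)\Sigma(t,t)^{-1/2}$ are continuous, and
$$\tau_m:=\sum_{k>m}\sqrt{\lambda_k}\,\|g_k\|_\infty\to0\quad\text{as }m\to\infty.$$
With independent standard normal variables $Z_k$, put
$$\zeta_n=\sum_kn^{1/2}\bar\xi_{\cdot k}\,g_k,\qquad \zeta=\sum_k\sqrt{\lambda_k}\,Z_k\,g_k.$$
Both series converge uniformly almost surely. The second is the process of Section 3.1, and $\|\zeta_n\|_\infty$ is the statistic in the theorem.

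Cutting either series after $m$ terms changes it by at most $\tau_m$ in expected supremum norm, by (A.1). The norms of the truncated series converge in distribution, by the central limit theorem for the i.i.d. vectors $(\xi_{i1},\dots,\xi_{im})$. So for every bounded $1$-Lipschitz function $F$ on $\mathbb R$,
$$\limsup_n\big|EF(\|\zeta_n\|_\infty)-EF(\|\zeta\|_\infty)\big|\le2\tau_m.$$
Letting $m\to\infty$ proves the convergence in distribution.

It remains to exclude atoms. There is none at $0$, because $\zeta(0)$ is standard normal. Let $q>0$ and condition on $R_m=\sum_{k>m}\sqrt{\lambda_k}Z_kg_k$. If $\|R_m\|_\infty<q$, the convex function
$$z\mapsto\Big\|\sum_{k\le m}\sqrt{\lambda_k}\,z_kg_k+R_m\Big\|_\infty,\qquad z\in\mathbb R^m,$$
is less than $q$ at the origin. It therefore equals $q$ at most once on each ray from the origin, and so only on a Lebesgue null set. Since $(Z_1,\dots,Z_m)$ has a density and is independent of $R_m$,
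$$P(\|\zeta\|_\infty=q)\le P(\|R_m\|_\infty\ge q)\le\tau_m/q\to0.\qquad\square$$

This completes the proofs of Theorems 1 and 2 and Corollary 1.

### A.3. Proof of Proposition 2

Form $L=\lfloor K/(p+\nu)\rfloor$ disjoint blocks of $p+\nu$ consecutive cells. Block $l$ contains the supports of $\nu+1$ B-splines with distinct knots, and these vanish at its endpoints. Some nontrivial linear combination $u_l$ of them satisfies the $\nu$ equations
$$\sum_ju_l(t_j)\,t_j^r=0,\qquad0\le r<\nu.\tag{A.2}$$
By Lemma A1, $\mathbf B$ has full column rank for large $n$, so we may normalize $\sum_ju_l(t_j)^2=1$. The variables $G_l=n^{1/2}\sum_ju_l(t_j)\bar\varepsilon_{\cdot j}$ are then independent and standard normal.

Let $\tilde e$ be the least squares spline fitted to the values $\sigma_0\bar\varepsilon_{\cdot j}$. Its $\nu$-th derivative is the last term in (4). The normal equations give
$$\sigma_0G_l=n^{1/2}\sum_ju_l(t_j)\,\tilde e(t_j).$$
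By (A.2) we may subtract from $\tilde e$ its Taylor polynomial of degree $\nu-1$ at a point of the block. On the block, the remainder is at most $CK^{-\nu}\|\tilde e^{(\nu)}\|_\infty$. The block contains at most $CN/K$ design points, so the Cauchy–Schwarz inequality gives
$$\sigma_0\max_{l\le L}|G_l|\le C\,(N/K^{1+2\nu})^{1/2}\,n^{1/2}\|\tilde e^{(\nu)}\|_\infty,$$
with $C$ depending only on $p$.

Now $\max_{l\le L}|G_l|/(2\log K)^{1/2}\to1$ in probability. Take a subsequence along which $N^{-1}K^{1+2\nu}\log K$ is bounded away from zero. Along it, for some $c>0$ not depending on $\sigma_0$,
$$P\big(n^{1/2}\|\tilde e^{(\nu)}\|_\infty\ge c\,\sigma_0\big)\to1.\tag{A.3}$$

Of (A3), the proofs of (5) and (6) used only $n^{1/(2(p-\nu))}\ll K\ll N$, so both bounds still hold. By (4) and (A.3), the conclusion of Theorem 1 fails.

Finally, whenever the band covers $\mu^{(\nu)}$, (4)–(6) give
$$n^{1/2}\|\tilde e^{(\nu)}\|_\infty\le q_{1-\alpha}\sup_t\Sigma(t,t)^{1/2}+\|U_n\|_\infty+o_P(1).$$
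The right side does not depend on $\sigma_0$ and is bounded in probability by (A.1). By (A.3), the lower limit of the coverage probability is less than $1-\alpha$ once $\sigma_0$ is large enough. □
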